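# Below the VC Dimension, Noiseless Hierarchical Transfer Can Follow Any Monotone Law

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We study how much a hierarchy of transformation-related tasks can help a target task. The setting is noiseless and distribution-free, on a countable domain. Level $l$ supplies arbitrarily many tasks with $\lambda_l$ examples each. We exclude only the case where the largest of these tasks has a single example.

Let $v(\lambda)\in\{1,\dots,D\}$ be any non-increasing function that equals $D$ with no auxiliary data and equals $1$ once a task size exceeds $D$. We construct one hierarchy in which the optimal target sample size is $\Theta(v(\lambda)/\epsilon)$ for all $\lambda$. Its class has VC dimension at most $D+1$, and its orbits have VC dimension at most $1$. For such hierarchies the conditions on $v$ are necessary, up to constants. In particular, $L$ levels can together save a factor of order $D$ while any $L-1$ of them save only a constant.

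For general orbit dimensions we give a cascade and a lower bound. Together they locate the worst-case task size that each level needs, within a factor $O(\min\{L,\log D\}^2)$.

## 1. Introduction

We construct task hierarchies in which the benefit of related tasks can be prescribed at will, and we give a learning procedure that shows where this freedom ends. Benefit is measured by the worst-case number of examples that one target task still needs.

Ben-David and Borbely [5] call two tasks related when a member of a known group of transformations maps one to the other. The report [12] replaces the group by a chain of groups, so that deeper tasks are closer to the target. It observes that the VC dimensions of the class and of its orbits only bracket the cost of learning a level. It then proposes a cascade whose bound [12, Theorem 2] counts only the pooled examples, so that even very small tasks help. That bound rests on two assumptions, transformation independence and optimality preservation. We ask what any learner can guarantee without them.

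Our main result, Theorem 1, is that below the VC dimension the only law is that more data does not hurt. Apart from profiles consisting of single-example tasks, every monotone dependence on the task sizes occurs, up to constant factors. This holds with noiseless labels, abelian groups, known levels, and orbits of VC dimension at most one. An unlimited pooled sample can be useless. Tasks of sizes $L+1,L,\dots,2$ can also give an arbitrarily large saving, which disappears when any one level is removed (Corollary 1).

Above the VC dimension a general guarantee returns. Suppose that the tasks of each of the first $j$ levels have at least $Kj^2$ times as many examples as the dimension left by the preceding levels, where $K$ is an absolute constant. Then a noiseless target pays only for the dimension left after these levels (Theorem 2). Without the factor $Kj^2$, this size requirement is necessary in the worst case (Theorem 3). Our learners use finitely many tasks, but we optimize neither their number nor the running time.

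The closest work on small tasks concerns a single level. Aliakbarpour et al. [1] learn a representation from few examples per task, given short certificates of non-realizability and a VC bound on the realizability predicates. Alon et al. [3] characterize the examples per task needed by ERM over finitely many classes. In those models the tasks need not be images of one distribution, a requirement that our lower bounds must meet. Li and Oymak [14] prove upper bounds for hierarchical representations. The impossibility results of [9, 10] concern noisy tasks whose relevance is unknown to the learner. We know of no earlier description of the dependences on task sizes that a hierarchy can have.

Several of our tools are borrowed. Using one gadget for each insufficient collection of data follows secret sharing for general access structures [13, 6]. The cascade is analyzed by boosting [8], which [4] applies to multi-task learning in a different way. Waiting for a rare informative small sample is an idea used in [1]. The last step applies one-inclusion prediction [11] to a partial class, as in [2].

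Section 2 gives the setting. Section 3 builds the basic gadget, and Section 4 combines gadgets to prove the main result. Section 5 presents the cascade and its optimality.

## 2. Hierarchical Multi-Task Setting

### 2.1. Background

The domain $\mathcal X$ is countable, and a task is a distribution on $\mathcal X\times\{0,1\}$. We write $Er^P(h)$ for the true error of $h$ and $\hat{Er}^S(h)$ for its empirical error. A hypothesis is identified with its set of positive points. We use two standard facts.

**Fact 1** [15, Section 8.3] There is an absolute constant $K_0$ such that, for every class $O$ of VC dimension at most $d$, where $d\ge1$, and every task $Q$,
$$\mathbb E_{S\sim Q^m}\sup_{h\in O}|\hat{Er}^S(h)-Er^Q(h)|\le K_0\sqrt{d/m}.$$

**Fact 2** [11] Let $Y\subseteq\{0,1\}^{s+1}$ have VC dimension at most $d$. There is a rule for predicting each coordinate from the other $s$ that errs on at most $d$ coordinates of every $y\in Y$. Consequently, a class of VC dimension at most $d$ can be learned from $s$ noiseless examples with expected error at most $d/(s+1)$.

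### 2.2. Hierarchies and Profiles

**Definition 1** A *hierarchy* consists of groups $\mathcal F_0\supseteq\dots\supseteq\mathcal F_L=\{\mathrm{id}\}$ of bijections of $\mathcal X$, and a class $\mathbb H$ closed under composition with $\mathcal F_0$. The *$\mathcal F_l$-orbit* of $h$ is $\{h\circ f:f\in\mathcal F_l\}$. A *target* is a task $P$ on which some $h\in\mathbb H$ has zero error. For $0\le l<L$, a *level-$l$ task* is the law of $(f(x),b)$, where $(x,b)\sim P$ and $f\in\mathcal F_l$ is fixed.

In the notation of [12], $\mathcal T_l$ consists of the target and the tasks of levels at least $l$. In our examples the groups are vector spaces over $\mathbb F_2$. The factor $\mathcal G_l$ of [12] can therefore be taken to be a direct complement of $\mathcal F_{l+1}$ in $\mathcal F_l$.

**Definition 2** A *profile* is a sequence of integers $\lambda_0\ge\dots\ge\lambda_{L-1}\ge0$ with $\lambda_0\ne1$. Profiles are ordered coordinatewise.

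A learner receives $s$ target examples and, for each $l$, $n$ level-$l$ tasks with $\lambda_l$ examples each. All draws are independent. It knows the hierarchy and the level of each task, and it may be randomized and improper.

Let $M(\lambda,\epsilon)$ be the least $s$ for which some $n$ and some learner achieve expected target error at most $\epsilon$, for every target and every choice of transformations.

Thus $n$ may be arbitrarily large, but it may not depend on the target. Ordering the sizes loses nothing, since a deep task is also a task of every shallower level. As examples can be discarded, $M$ is non-increasing in $\lambda$.

## 3. Lock Construction

A lock is a hierarchy that withholds information unless the profile exceeds a chosen sequence $\mu$ at some level.

### 3.1. Representation

Fix integers $1\le t\le D$ and $N\ge1$. Fix also a non-increasing sequence $\mu_0,\dots,\mu_{L-1}$ in $\{0,\dots,D\}\cup\{\infty\}$. We call the elements of $[N]=\{1,\dots,N\}$ *colours*.

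A *key* $\kappa$ is a partition of $[N]$ into blocks of size at most $D$, together with a marked colour $c_\kappa$ whose block has size at most $t$. That block is the *marked block*. We write $B_\kappa(c)$ for the block containing $c$.

Let $U$ be the vector space over $\mathbb F_2$ with one basis vector $e_{\kappa,B}$ for each key $\kappa$ and each unmarked block $B$ of $\kappa$. For the marked block put $e_{\kappa,B}=0$. The *$\kappa$-component* of a vector is its projection on the span of the vectors $e_{\kappa,B}$ of that key.

For a vector $\theta$ of bits indexed by the keys, and for $f\in U$, define
$$u_{\theta,f}(c)=f+\sum_\kappa\theta_\kappa e_{\kappa,B_\kappa(c)},\qquad \beta_\theta(c)=\sum_{\kappa:\,c_\kappa=c}\theta_\kappa .$$
The functions $w_{\theta,f}=(u_{\theta,f},\beta_\theta)$ form a vector space $W$. We identify $g\in U$ with the constant function $(g,0)\in W$.

**Definition 3** The *lock* $(D,t,\mu,N)$ has domain $[N]\times(U\times\mathbb F_2)$. Its hypotheses are the graphs of the functions in $W$. An element $w\in W$ acts by $(c,y)\mapsto(c,y+w(c))$. The group of level $l<L$ is
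$$V_l=\mathrm{span}\{e_{\kappa,B}:|B|\le\mu_l\}\ \text{ if }\mu_l<\infty,\qquad V_l=W\ \text{ if }\mu_l=\infty.$$

For illustration, take the key with blocks $\{1,2\},\{3,4\},\{5\}$ and marked colour $1$. Changing $\theta_\kappa$ flips the last bit of the positive point of colour $1$ and leaves colour $2$ alone. It shifts colours $3$ and $4$ by one common vector, and colour $5$ by another. A level-$l$ task that has seen only colours $3$ and $4$ cannot tell this shift from its own unknown transformation, provided $\mu_l\ge2$.

**Lemma 1**

1. If $u_{\theta,f}$ is constant on a set $C$ of colours and $\theta_\kappa=1$, then $C$ lies in one block of $\kappa$.
2. Distinct hypotheses share at most $D$ points.
3. If $\mu_l<\infty$, distinct members of a $V_l$-orbit are disjoint.

**Proof** Distinct blocks of $\kappa$ have distinct vectors $e_{\kappa,B}$, so the first claim follows by taking $\kappa$-components.

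If two hypotheses share $D+1$ points, their difference $w_{\theta,f}$ vanishes on $D+1$ colours. The first claim gives $\theta=0$, and then $f=0$.

Finally, two functions that differ by a nonzero constant have disjoint graphs. □

We also need the *swap*. It has two points, its hypotheses are the two singletons, and at each level $l<L$ its group exchanges the points.

**Definition 4** The *join* of countably many hierarchies, called its pieces, has as its domain the disjoint union of their domains and one extra point $*$. Its hypotheses are those of the pieces, extended by zero. Its level-$l$ group is the direct sum of their level-$l$ groups, and fixes $*$.

### 3.2. Lower Bound

**Lemma 2** Let $\epsilon\le1/8$.

1. If a join contains the locks $(D,t,\mu,N)$ for all $N$, and $\lambda\le\mu$, then $M(\lambda,\epsilon)>t/(16\epsilon)$.
2. If a join contains the swap, then $M(\lambda,\epsilon)>1/(16\epsilon)$ for every $\lambda$.

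**Proof** Put $\sigma=8\epsilon$. For the first claim, fix $s\le t/(16\epsilon)$, a number $n$, and a learner. Let $Z$ count all the draws, including one test example from the target. Take $N>4Z^2$.

Choose $\theta$ uniformly. The target gives $(*,0)$ with probability $1-\sigma$. Otherwise it draws a uniform colour $c$ and a uniform bit $a$, and gives the point $(c,u_{\theta,0}(c),a)$ with label $\mathbf 1[a=\beta_\theta(c)]$. The graph of $w_{\theta,0}$ has zero error on this target. For each auxiliary task $i$, choose its transformation $g_i$ independently and uniformly in the lock's group for its level.

The *skeleton* records which draws are $*$, and the pair $(c,a)$ of every other draw. It is independent of $(\theta,(g_i))$. Call it *good* if

- the test draw is not $*$;
- at most $t-1$ target training draws differ from $*$;
- no colour is drawn twice.

Given the first condition, the second fails with probability at most $s\sigma/t\le1/2$. The third fails with probability at most $Z^2/N<1/4$. So the skeleton is good with probability greater than $\sigma/4=2\epsilon$.

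Fix a good skeleton and define a key $\kappa$ from it. Mark the test colour, and let the marked block consist of it and the target's training colours. For each task $i$ whose level has $\mu_l<\infty$, let its colours, if there are any, form a block $B_i$. Make all remaining colours singletons. Since $|B_i|\le\lambda_l\le\mu_l\le D$, this is a key, and $e_{\kappa,B_i}\in V_l$.

Now flip $\theta_\kappa$, and add $e_{\kappa,B_i}$ to $g_i$ for each block $B_i$. For each task whose level has $\mu_l=\infty$, add $w_{\mathbf 1_\kappa,0}$ to $g_i$, where $\mathbf 1_\kappa$ is the unit vector at $\kappa$. This is a measure-preserving involution of $(\theta,(g_i))$.

In each auxiliary point the two changes cancel. The target points and the test point do not move, because the marked block has vector zero. The function $\beta_\theta$ changes only at the test colour. Hence the involution preserves everything the learner sees and flips the test label.

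The error given a good skeleton is therefore $1/2$. The average error exceeds $\epsilon$, and so does the error for some fixed $\theta$ and $(g_i)$.

For the second claim, put mass $1-\sigma$ on $*$ and mass $\sigma/2$ on each point of the swap. Choose the true singleton and the transformations uniformly. The auxiliary data is then independent of the true singleton. For $s\le1/(16\epsilon)$ the error is at least $\sigma(1-s\sigma)/2\ge2\epsilon$. □

### 3.3. Upper Bound

A matching learner must handle every target distribution, with a number of tasks that does not grow with $N$. We will use the inequality
$$q\Pr(\mathrm{Bin}(s,q)<t)=\sum_{i=1}^{t}\frac{i}{s+1}\Pr(\mathrm{Bin}(s+1,q)=i)\le\frac t{s+1}.\tag{1}$$

**Lemma 3** Let $\lambda\ne0$ be a profile, let $s\ge1$, and let $0<\delta<1$. In a join, suppose the target is labelled by a hypothesis of a known lock $(D,t,\mu,N)$ with all $\mu_l$ finite. There is a learner whose expected error is at most
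$$3\delta+\frac1{s+1}\quad\text{if }\lambda\not\le\mu,\qquad\qquad 3\delta+\frac{t+1}{s+1}\quad\text{if }\lambda\le\mu.$$
Its number of tasks depends only on $D,s,\delta$. It predicts $0$ everywhere when the target sample has no positive example.

**Proof** Let the true hypothesis be the graph of $w^*$. Let $p_c$ be the probability of its positive example of colour $c$. Transformations change neither colours nor labels. Put
$$\tau=\frac{\delta}{s^2+sD+2(D+1)^2}.$$
Each step below uses a separate batch of tasks.

*The cautious rule.* Consider the hypotheses of the lock that contain the positive target examples and, after some transformation of the appropriate level, the positive examples of each auxiliary task. They are the graphs of $w^*+w$, where $w=w_{\theta,f}$ is *compatible* in the following sense:

- $w$ vanishes on the colours of the positive target examples;
- on the colours of the positive examples of any one level-$l$ task, $w$ equals a constant in $V_l$.

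The cautious rule predicts $1$ on the intersection of these hypotheses. If there is no positive target example, it predicts $0$ everywhere. As $w=0$ is compatible, it has no false positives.

*Heavy colours.* Estimate all $p_c$ from the first examples of $n_0$ level-$0$ tasks. The variances of the estimates sum to at most $1/n_0$. So for $n_0\ge16/(\delta\tau^2)$, all estimates are within $\tau/4$, except with probability $\delta$.

Call a colour *heavy* if its estimate is at least $3\tau/4$, and *light* otherwise. Condition on accurate estimates. Heavy colours then have $p_c\ge\tau/2$, and light colours have $p_c<\tau$. Let $q$ be the sum of $p_c$ over the light colours.

There are at most $2/\tau$ heavy colours, and $\lambda_0\ge2$. In a large enough batch, except with probability $\delta$, every two heavy colours occur positively in a common task. Every compatible $w$ is then constant on the heavy colours, and one heavy positive target example forces this constant to be zero. By (1) with $t=1$, the cautious rule has expected error at most $1/(s+1)$ on heavy positive points.

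*The case $\lambda\not\le\mu$.* We use the cautious rule. If $q\le\delta$, the bound follows already. Suppose $q>\delta$. Choose $l$ with $\lambda_l>\mu_l$, and put $k=\mu_l+1\le D+1$.

Any $(D+1)^2$ light colours have total mass at most $\delta/2$. Hence, given any set of at most $Dk$ colours, a fresh level-$l$ task has probability at least $(\delta/2)^k$ of beginning with $k$ positive examples of distinct colours outside that set. Except with probability $\delta$, a large enough batch thus contains $D+1$ tasks that exhibit disjoint $k$-sets $C_1,\dots,C_{D+1}$ of positive colours.

Let $w_{\theta,f}$ be compatible, with value $g_i\in V_l$ on $C_i$, and suppose $\theta_\kappa=1$. By Lemma 1, each $C_i$ lies in a block $B_i$ of $\kappa$, so $|B_i|>\mu_l$. Blocks have at most $D$ elements, so $B_i\ne B_{i'}$ for some $i,i'$.

The $\kappa$-component of $g_i+g_{i'}$ is $e_{\kappa,B_i}+e_{\kappa,B_{i'}}$. At least one of these two blocks is unmarked, so this sum involves a basis vector outside $V_l$. This contradicts $g_i+g_{i'}\in V_l$.

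Therefore $\theta=0$, and any positive target example gives $f=0$. The rule is then exactly correct. By (1), the absence of such an example contributes at most $1/(s+1)$.

*The case $\lambda\le\mu$.* If the target sample has fewer than $t$ light positive examples, we use the cautious rule. By (1), light positive points contribute at most $t/(s+1)$ to the expected error.

Otherwise we predict $1$ on the *union* of all hypotheses of the lock that contain these examples. Let $C$ be their set of colours. This prediction has no false negatives.

Fix a negative point $z=(c,w^*(c)+(y,a))$ of the lock, where $(y,a)\neq0$. If $z$ is predicted positive, some $w_{\theta,f}$ vanishes on $C$ and equals $(y,a)$ at $c$. In particular $c\notin C$.

Suppose $y=0$. Then $a=1$, so some key with $\theta_\kappa=1$ has marked colour $c$. By Lemma 1 its marked block contains $C\cup\{c\}$, and so $|C|<t$. Two light positive examples must then have the same colour. This has probability at most $s^2\tau$.

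Suppose $y\ne0$. Fix a key $\kappa$, depending only on $z$, for which the $\kappa$-component $y_\kappa$ is nonzero. For every $c'\in C$,
$$y_\kappa=\theta_\kappa\bigl(e_{\kappa,B_\kappa(c)}+e_{\kappa,B_\kappa(c')}\bigr).$$
So $\theta_\kappa=1$, and the block $B_\kappa(c')$ is determined by $z$. The target sample has a light positive example in this fixed block with probability at most $sD\tau$.

In either case the probability is at most $\delta$. Averaging over $z$ and adding the earlier contributions proves the bound. □

## 4. Arbitrary Monotone Transfer

We now use one family of locks for each profile.

**Theorem 1** Let $L\ge1$ and $D\ge2$. Let $v$ map profiles to $\{1,\dots,D\}$, and suppose that

1. $v$ is non-increasing;
2. $v(0)=D$;
3. $v(\lambda)=1$ whenever $\lambda_0>D$.

There is a hierarchy with abelian groups, with $VC(\mathbb H)\le D+1$ and with all orbits of VC dimension at most $1$, such that for every profile $\lambda$ and every $0<\epsilon\le1/8$,
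$$\frac{v(\lambda)}{16\epsilon}<M(\lambda,\epsilon)\le\frac{4v(\lambda)}{\epsilon}.$$

**Proof** Take the join of the swap and the locks $(D,v(\mu),\mu,N)$, over all $N$ and all profiles $\mu$ with $\mu_0\le D$.

By Lemma 1, distinct hypotheses share at most $D$ points. Shattering $D+2$ points would require two of them to share $D+1$, so $VC(\mathbb H)\le D+1$. Each orbit consists of disjoint sets, so it has VC dimension at most $1$.

For the lower bound, apply Lemma 2 with $\mu=\lambda$ if $\lambda_0\le D$, and with the swap otherwise.

For the upper bound, put $s=\lfloor4v(\lambda)/\epsilon\rfloor$. If $\lambda=0$, Fact 2 suffices. Let $\lambda\neq0$. The learner predicts $0$ everywhere if it sees no positive target example. Otherwise such an example identifies the piece. In the swap it also identifies the hypothesis, so by (1) the expected error is at most $1/(s+1)$.

In a lock, the learner applies Lemma 3 with $\delta=\epsilon/6$. One number of tasks serves all the locks. If $\lambda\le\mu$, then $t=v(\mu)\le v(\lambda)$. So in every case the expected error is at most
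$$\frac\epsilon2+\frac{v(\lambda)+1}{s+1}\le\epsilon.\qquad\square$$

For example, let $v(\lambda)=D$ whenever $\lambda_0\le D$. No number of tasks with $D$ examples then saves more than a constant factor. So without further assumptions, no learner has a transfer guarantee in terms of the pooled sample size alone. The next consequence shows that the levels cannot be valued separately either.

**Corollary 1** Fix sizes $D\ge m_0>\dots>m_{L-1}\ge2$. Let $\varphi$ be any non-increasing function from sets of levels to $\{1,\dots,D\}$ with $\varphi(\emptyset)=D$. There is a hierarchy as in Theorem 1 with the following property. For every set $J$ of levels, given arbitrarily many tasks of size $m_l$ at each level $l\in J$ and no others, the optimal target sample size is $\Theta(\varphi(J)/\epsilon)$ for $\epsilon\le 1/8$.

**Proof** Put $v(\lambda)=\varphi(\{l:\lambda_l\ge m_l\})$ if $\lambda_0\le D$, and $v(\lambda)=1$ otherwise. Deep tasks can serve as shallow ones, so access to $J$ is equivalent to the profile
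$$\lambda_l=\max\{m_a:a\in J,\ a\ge l\},$$
with $\max\emptyset=0$. As the sizes strictly decrease, $\lambda_l\ge m_l$ exactly when $l\in J$. Apply Theorem 1. □

In particular, we may take $\varphi=1$ on the full set of levels and $\varphi=D$ on every proper subset.

## 5. Multi-Task Cascade

Condition 3 of Theorem 1 might seem to be an artifact of the construction. We now show that every hierarchy obeys a condition of this kind, at every level.

We say that a hierarchy has *dimension bounds* $d_0\ge\dots\ge d_L\ge1$, all integers, if $VC(\mathbb H)\le d_0$ and every $\mathcal F_{l-1}$-orbit has VC dimension at most $d_l$, for $1\le l\le L$. Thus $d_l$ bounds the dimension of the class $\mathbb H^l$ searched at level $l$ of the iterative procedure in [12, Definition 3].

### 5.1. Single Stage

That procedure passes a single orbit to the next level. We pass several, and require only moderate accuracy on average.

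**Definition 5** A *committee* is a finite list $\mathcal C=(O_1,\dots,O_T)$ of nonempty subclasses of $\mathbb H$. Its loss on a sample $S$ is
$$\ell(\mathcal C,S)=\frac1T\sum_{i=1}^T\min_{h\in O_i}\hat{Er}^S(h).$$
It *$(\gamma,k,\eta)$-fits* the target $P$ if $\Pr_{S\sim P^k}(\ell(\mathcal C,S)>\gamma)\le\eta$.

**Lemma 4** Let $\alpha>0$ and $\gamma\ge0$ satisfy $\gamma+3\alpha\le1$. Let $m\ge K_0^2d/\alpha^2$, let $1\le k\le m$, and let $\eta,\delta\in(0,1)$. There are $\eta'>0$ and $n$, depending only on these parameters, with the following property.

Suppose we are given a committee that $(\gamma,m,\eta')$-fits $P$, whose classes are closed under $\mathcal F_l$ and have VC dimension at most $d$. From $n$ level-$l$ tasks of size $m$ we can find, with probability at least $1-\delta$, a committee of $\mathcal F_l$-orbits that $(\gamma+4\alpha,k,\eta)$-fits $P$.

**Proof** Choose $T$ with $ke^{-2\alpha^2T}\le\eta/2$. Put $R=e^{4\alpha T}$ and $\eta'=\alpha R^{-m}$.

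*Listing orbits.* For each of $n_1$ tasks, choose a uniform member $O$ of the given committee. Find an empirical minimizer in $O$, and list its $\mathcal F_l$-orbit. The observed sample is $f(S)$, with $S\sim P^m$ and $f\in\mathcal F_l$. Since $O$ is closed under $\mathcal F_l$, the listed orbit contains an empirical minimizer in $O$ for $S$ itself.

Fix a distribution $Q$ with $Q\le RP$ pointwise. The $Q$-error of every such minimizer is at most
$$\phi_Q(S,O)=\min_{h\in O}\hat{Er}^S(h)+\sup_{h\in O}|\hat{Er}^S(h)-Er^Q(h)|.$$
If $S\sim Q^m$, the first term has mean at most $\gamma+R^m\eta'=\gamma+\alpha$. By Fact 1 the second has mean at most $\alpha$. By Markov's inequality, $\phi_Q\le\gamma+3\alpha$ with probability at least $\alpha$. When $S\sim P^m$, the same event therefore has probability at least $\alpha R^{-m}$.

*A good committee is listed.* For the analysis, split the $n_1$ tasks into $T$ equal batches. Given $h_1,\dots,h_{i-1}$ from earlier batches, define
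$$Q_i(x,b)\ \propto\ P(x,b)\exp\Bigl(4\alpha\sum_{i'<i}\mathbf 1[h_{i'}(x)\ne b]\Bigr).$$
The weights lie in $[1,R]$, so $Q_i\le RP$. Also, $Q_i$ is independent of batch $i$. For large enough $n_1$, except with probability $\delta/(2T)$, that batch lists an orbit containing some $h_i$ with $Er^{Q_i}(h_i)\le\gamma+3\alpha$.

Suppose all batches succeed. Let $E(x,b)$ count the $h_i$ that err on $(x,b)$. Telescoping and Hoeffding's lemma give
$$\mathbb E_P\,e^{4\alpha E}=\prod_{i=1}^T\mathbb E_{Q_i}e^{4\alpha\mathbf 1[h_i(x)\ne b]}\le e^{T(4\alpha(\gamma+3\alpha)+2\alpha^2)}.$$
Hence $P(E>(\gamma+4\alpha)T)\le e^{-2\alpha^2T}$. By a union bound over $k$ examples, the orbits of $h_1,\dots,h_T$ form a committee that $(\gamma+4\alpha,k,\eta/2)$-fits $P$.

*Selecting a committee.* There are at most $n_1^T$ committees of $T$ listed orbits. Their losses are unchanged when a sample is transformed by $\mathcal F_l$. Fresh level-$l$ tasks therefore give independent tests of the event $\ell(\mathcal C,S)>\gamma+4\alpha$ under $P^k$.

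By Hoeffding's inequality, enough tasks estimate all these probabilities within $\eta/4$, except with probability $\delta/2$. The committee with the smallest estimate then has true probability at most $\eta$. □

### 5.2. Generalization Analysis

The target turns the last committee into a classifier by Lemma 5, which is proved in 6.1.

**Theorem 2** Put $K=\max\{64,256K_0^2\}$. Consider any hierarchy with dimension bounds $d_0,\dots,d_L$, and let $0\le j\le L$. If $\lambda_l\ge Kj^2d_l$ for all $l<j$, then for $0<\epsilon<1$,
$$M(\lambda,\epsilon)\le128\,d_j/\epsilon.$$

**Proof** For $j=0$ use Fact 2. Otherwise put
$$\alpha=\frac1{16j},\qquad s=\Bigl\lfloor\frac{128d_j}{\epsilon}\Bigr\rfloor,\qquad\delta=\frac{\epsilon}{4j}.$$
Let $k_l=\lambda_l$ for $l<j$, and $k_j=64d_j$. This sequence is non-increasing.

Put $\eta_j=\epsilon(s+1)^{-k_j}/4$. Working backwards, let $\eta_l$ be the number $\eta'$ that Lemma 4 gives for
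$$\gamma=4\alpha l,\quad d=d_l,\quad m=k_l,\quad k=k_{l+1},\quad\eta=\eta_{l+1}.$$

The committee $(\mathbb H)$ has zero loss almost surely, so it $(0,k_0,\eta_0)$-fits $P$. Apply Lemma 4 at levels $0,\dots,j-1$ in turn. Each output is a valid next input, since $\mathcal F_l$-orbits are closed under $\mathcal F_{l+1}$ and have VC dimension at most $d_{l+1}$.

Except with probability $\epsilon/4$, the last committee $(1/4,k_j,\eta_j)$-fits $P$. It is independent of the target sample. By Lemma 5 the expected error is at most
$$\frac\epsilon4+\frac{64d_j}{s+1}+\frac\epsilon4\le\epsilon.\qquad\square$$

**Corollary 2** Consider any hierarchy with $VC(\mathbb H)=D\ge2$ whose orbits have VC dimension at most $1$. For $\epsilon\le1/800$:

1. $M(\lambda,\epsilon)$ is non-increasing in $\lambda$;
2. $M(0,\epsilon)=\Theta(D/\epsilon)$;
3. $M(\lambda,\epsilon)\le128/\epsilon$ whenever $\lambda_0\ge KD$.

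**Proof** The first claim was noted in 2.2, and the third is Theorem 2 with $j=1$. The upper bound in the second is Fact 2. For its lower bound, error at most $\epsilon'\le1/8$ with probability $99/100$ requires $(D-1)/(32\epsilon')$ examples [7]. Take $\epsilon'=100\epsilon$ and use Markov's inequality. □

So the three conditions of Theorem 1 are necessary up to constant factors, if we do not distinguish between sample sizes below $1/\epsilon$.

### 5.3. Cascade Optimality

The cascade stops at the first level whose tasks are too small for the dimension that remains. In the worst case every learner stops at such a level. For $a\ge1$, let $j(a)$ be the first level $l$ with $\lambda_l<a\,d_l$, or $L$ if there is none.

**Theorem 3** Let $M^*(\lambda,\epsilon)$ be the supremum of $M(\lambda,\epsilon)$ over all hierarchies with dimension bounds $d_0,\dots,d_L$. Put $\Lambda=2K\min\{L,\log_2(2d_0)\}^2$. For every profile $\lambda$ and every $0<\epsilon\le1/8$,
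$$\frac{d_{j(1)}}{32\epsilon}\le M^*(\lambda,\epsilon)\le\frac{256\,d_{j(\Lambda)}}{\epsilon}.$$

**Proof** For the lower bound let $j=j(1)$. If $d_j=1$, use the join of the swap alone. Otherwise put $D=t=d_j-1$. Let $\mu_l=\infty$ for $l<j$ and $\mu_l=D$ for $l\ge j$, and join these locks over all $N$.

By Lemma 1 the class has VC dimension at most $d_j$, and the $\mathcal F_l$-orbits with $l\ge j$ have VC dimension at most $1$. So the dimension bounds hold. For $l\ge j$ we have $\lambda_l\le\lambda_j\le D$, so $\lambda\le\mu$. Lemma 2 gives $M>(d_j-1)/(16\epsilon)\ge d_j/(32\epsilon)$.

For the upper bound let $j=j(\Lambda)$. We keep only levels at which the dimension halves. Put $a_0=0$. While possible, let $a_{i+1}$ be the least index in $(a_i,j]$ with $d_{a_{i+1}}\le d_{a_i}/2$. The process ends at some $a_r$, with $r\le\min\{L,\log_2d_0\}$ and $d_{a_r}\le2d_j$.

The levels $a_1-1,\dots,a_r-1$ form a hierarchy with dimension bounds $d_{a_0},\dots,d_{a_r}$. Its task sizes satisfy
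$$\lambda_{a_{i+1}-1}\ge\Lambda d_{a_{i+1}-1}\ge\Lambda d_{a_i}/2\ge Kr^2d_{a_i}.$$
Theorem 2 gives $M\le128d_{a_r}/\epsilon\le256d_j/\epsilon$. □

We do not know whether $\Lambda$ can be replaced by an absolute constant.

## 6. Appendix

### 6.1. Predicting from a Committee

**Lemma 5** Let $d\ge1$ and $k=64d$. Suppose a committee $\mathcal C$ of classes of VC dimension at most $d$ $(1/4,k,\eta)$-fits $P$. Given $\mathcal C$ and $s\ge k$ target examples, one can predict with expected error at most
$$\frac k{s+1}+(s+1)^k\eta.$$

**Proof** Place the $s$ training points and the test point in a uniformly random order. Call a labelling of these $s+1$ positions *admissible* if every $k$ of the positions form a sample with loss at most $1/4$. By a union bound, the true labelling is admissible except with probability $(s+1)^k\eta$.

Fix $k$ positions and label them with independent uniform bits. By Sauer's lemma, each class of the committee induces at most $(ek/d)^d$ patterns on them. Hoeffding's lemma and the standard bound on the maximum of finitely many sub-Gaussian variables give
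$$\mathbb E\,\ell(\mathcal C,S)\ge\frac12-\sqrt{\frac{d\ln(ek/d)}{2k}}=\frac12-\sqrt{\frac{\ln(64e)}{128}}>\frac14.$$
So some labelling of these positions has loss above $1/4$, and the admissible labellings do not shatter them. Their VC dimension is therefore less than $k$.

Apply the rule of Fact 2 to the admissible labellings. Given the ordered labelled sequence, the test position is uniform. When the true labelling is admissible, the rule thus errs with probability at most $k/(s+1)$. □
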